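\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}

\title{Direct proofs of the consistency of graph-based Bayesian learning\\ and of the uniform spectral gap of graph pCN}
\author{Claude}
\date{Autonomous unpublished manuscript}

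\begin{document}
\maketitle

\begin{abstract}
Garc\'ia Trillos, Kaplan, Samakhoana and Sanz-Alonso showed that graph posteriors for semi-supervised learning have a continuum limit, and that the preconditioned Crank--Nicolson (pCN) sampler has a Wasserstein spectral gap that is uniform in the number of inputs. This paper gives short, self-contained proofs of both theorems. The first follows from a mean value inequality and dominated convergence, without $\Gamma$-convergence. The second follows from Jensen's inequality applied to one step of two coupled chains, without the weak Harris theorem. Both proofs work under weaker hypotheses than the original ones.
\end{abstract}

\section{Introduction}

Our purpose is to simplify the proofs of the two main theorems of \citet{GKSS}, a paper that we call GKSS. In graph-based Bayesian learning, a cloud of inputs determines a graph Laplacian, the Laplacian determines a Gaussian prior, and a few labels turn this prior into a posterior. The theorems describe what happens when the cloud grows and the labels stay fixed:
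\begin{enumerate}[i)]
\item The posteriors, extended to the underlying manifold by the nearest neighbor rule, converge to a continuum posterior.
\item The pCN chains that sample these posteriors mix at a rate independent of the size of the cloud.
\end{enumerate}
The original proofs pass through two general theories: $\Gamma$-convergence of relative entropies for i), and the weak Harris theorem for ii). We replace each by a coupling and one inequality.
\begin{enumerate}[I)]
\item All priors are built from the same Gaussian coefficients. A mean value inequality controls the extended eigenvectors, and we pass to the limit in Bayes' formula.
\item Two chains are driven by the same noise. A pathwise inequality, averaged with Jensen's inequality, shows that one step brings them closer from any pair of initial states.
\end{enumerate}

\subsection{Problem Description}
We are given $n$ random inputs on an $m$-dimensional manifold, and labels for $p$ of them. Inputs at distance at most $\veps_n$ are joined by an edge. The prior is a Gaussian series in the first $k_n$ eigenvectors of the graph Laplacian. We let $n\to\infty$ with $p$ fixed.

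Each theorem has a specific obstacle. In the first, the Voronoi cells of a random cloud have very unequal volumes. Nearest neighbor extension is therefore not bounded in $L^2$ uniformly in $n$, and convergence on the cloud does not by itself give convergence on the manifold. In the second, two coupled chains approach each other when both accept their proposals, but they may be thrown far apart when only one accepts.

\subsection{Literature}

\subsubsection{Limits of Graph Posteriors}
\citet{GS} obtained continuum limits of posteriors by $\Gamma$-convergence in a space of measures over the transportation space $TL^2$. GKSS start from that argument. They add an entropy compactness lemma, Skorohod's theorem and an identification of finite-dimensional projections. The coupling of priors by common coefficients appears in both papers, and \citet{SY} use it to obtain rates for priors extended by transport maps. We keep this coupling and apply it jointly to the extended function and to its observations. What remains is a standard stability argument for Bayes' formula, as in \citet{Stuart}.

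\subsubsection{Spectra of Graph Laplacians}
GKSS quote spectral convergence from \citet{BIK}, \citet{GSl} and \citet{GGHS}. The last paper also treats nearest neighbor extensions, under an additional condition on the connectivity. We need only a qualitative form of spectral convergence on the cloud, and we include its proof. That proof borrows the smoothing operator of \citet{BIK} and the elementary transport maps of \citet{CCS} and \citet{CG}. To handle the extension we read the eigenvalue equation as a mean value property, a point of view used for denser graphs by \citet{CGL}.

\subsubsection{Markov Chain Monte Carlo}
The pCN method \citep{BRSV} was applied to graph learning by \citet{BLSZ}. \citet{HSV} proved its dimension-independent gap through the weak Harris theorem of \citet{HMS}. This requires three verifications: a drift condition, contraction for nearby states, and smallness of bounded sets over many steps. GKSS show that these verifications are uniform in $n$. The extensions by \citet{HJ} and \citet{CGMS} also use the weak Harris theorem. \citet{KR} use Poincar\'e inequalities instead. They obtain an $L^2$ gap for quasiconvex potentials, a property that is not assumed here.

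Our coupling is that of \citet{HSV}, and the use of the Cauchy--Schwarz inequality to combine a distance with a Lyapunov function comes from \citet{HMS}. One-step contraction in a designed concave distance is the method of \citet{EM}. The closest precedent for our distance is the one that \citet{BE} use for exact Hamiltonian Monte Carlo, which has no rejection step. Like \citet{HJ}, we weight the distance by an explicit function of the norms. The ingredient that we add is inequality \eqref{eq:key}, which accounts for rejections at all distances at once.

\subsection{Paper Organization and Main Contributions}
Sections \ref{sec:setting} and \ref{sec:pcn} define the posteriors and the samplers, and section \ref{sec:main} states the results. Our contributions are the proofs of Theorem \ref{th:limit} and Theorem \ref{th:gap}, in Appendices \ref{app:limit} and \ref{app:gap}. Appendix \ref{app:spec} proves the spectral facts that GKSS take from the literature, and a reader who grants them may skip it. Only textbook results are used without proof, chiefly Chernoff's bound, the min-max principle, Rellich's theorem and Weyl's law.

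\section{Setting}\label{sec:setting}
Let $\M\subset\R^d$ be a compact smooth $m$-dimensional submanifold. As in the spectral results on which GKSS rely, $\M$ has no boundary. Let $\gamma$ be its normalized volume, $d_\M$ its geodesic distance, and $B_r(x)$ the closed Euclidean ball intersected with $\M$. The inputs $\x_1,\x_2,\dots$ are independent with law $\gamma$, and $\gamma_n$ is the uniform measure on $\M_n=\{\x_1,\dots,\x_n\}$, $n\ge p$. Norms and inner products in $L^2(\gamma_n)$ carry a subscript $n$, and those in $L^2(\gamma)$ carry none. A continuous function on $\M$ is identified with its restriction to $\M_n$. Positive constants $c,C$ may change from line to line and may depend on the sample sequence, but never on $n$.

\subsection{Continuum Learning Setting}
Let $\{\psi_i\}$ be an orthonormal basis of $L^2(\gamma)$ of eigenfunctions of $-\Delta_\M$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. Fix $\alpha>0$ and $s>m$. Weyl's law says that $\lambda_i/i^{2/m}$ has a finite positive limit, so
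\begin{equation}\label{eq:trace}
\sum_{i\ge1}(\alpha+\lambda_i)^{-s/2}<\infty .
\end{equation}
With $\xi_1,\xi_2,\dots$ independent standard Gaussians, the prior $\pi$ is the law of
\[
X=\sum_{i\ge1}(\alpha+\lambda_i)^{-s/4}\xi_i\psi_i .
\]
It does not depend on the choice of eigenbasis. Fix $t\ge0$ and $\delta>0$. Let $\Ob u\in\R^p$ list the $\gamma$-averages of $u$ over $B_\delta(\x_1),\dots,B_\delta(\x_p)$, and put $\G=\Ob e^{t\Delta_\M}$. The labels $y$ enter through a continuous function $\phi=\phi^y:\R^p\to\R$ with
\begin{equation}\label{eq:growth}
\phi(v)\ge-C(1+|v|).
\end{equation}
This covers every continuous $\phi$ that is bounded below, as in \citet{GS}, and in particular the Gaussian and probit models. The posterior is
\[
\mu(du)\propto e^{-\phi(\G u)}\,\pi(du).
\]

We will use one fact about a centered Gaussian vector $\zeta$ in a separable Hilbert space:
\begin{equation}\label{eq:gauss}
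\E\|\zeta\|^2\le K^2\quad\Longrightarrow\quad \E e^{a\|\zeta\|}\le\sqrt2\,e^{a^2K^2}\quad\text{for all }a\ge0 .
\end{equation}
Indeed, $\|\zeta\|^2/K^2$ has the law of $\sum_i q_i\xi_i^2$ with $q_i\ge0$ and $\sum_iq_i\le1$. By convexity $\E e^{\|\zeta\|^2/(4K^2)}\le\E e^{\xi_1^2/4}=\sqrt2$, and $a\|\zeta\|\le\|\zeta\|^2/(4K^2)+a^2K^2$. By \eqref{eq:growth} and \eqref{eq:gauss}, all posteriors in this paper are well defined and have finite moments.

\subsection{Discrete Learning Setting}
Write $\veps=\veps_n$ and $c_\M=(m+2)\vol(\M)/\alpha_m$, where $\alpha_m$ is the volume of the unit ball of $\R^m$. The graph Laplacian is the positive semi-definite operator on $L^2(\gamma_n)$ given by
\begin{equation}\label{eq:lap}
\Delta_nu(x)=\frac{2c_\M}{\veps^{m+2}}\int_{B_\veps(x)}\bigl(u(x)-u(z)\bigr)\,d\gamma_n(z).
\end{equation}
Let $\{\psi_i^n\}$ be an orthonormal eigenbasis, with eigenvalues $\lambda_1^n\le\dots\le\lambda_n^n$. The connectivity and the truncation level $k_n\le n$ are assumed to satisfy
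\begin{equation}\label{eq:scaling}
\Bigl(\frac{\log n}{n}\Bigr)^{1/m}\ll\veps_n\ll1,\qquad 1\ll k_n\ll\veps_n^{-m},
\end{equation}
where $a_n\ll b_n$ means $a_n/b_n\to0$. The graph prior $\pi_n$ is the law, given the inputs, of
\[
X_n=\sum_{i\le k_n}(\alpha+\lambda_i^n)^{-s/4}\xi_i\psi_i^n .
\]
Define $\Ob_n$ like $\Ob$, using $\gamma_n$-averages, and put $\G_n=\Ob_ne^{-t\Delta_n}$. The graph posterior is
\[
\mu_n(du)\propto e^{-\phi(\G_nu)}\,\pi_n(du).
\]
The extension $\I_n:L^2(\gamma_n)\to L^2(\gamma)$ assigns to $x\in\M$ the value at the input nearest to $x$ in Euclidean distance, with ties broken by index.

\begin{remark}
The matrix $D_n-W_n$ printed in GKSS is $\Delta_n/(2n\vol(\M))$. We use \eqref{eq:lap} because it is the normalization for which the eigenvalue estimates quoted there hold. GKSS also allow $\alpha=0$, which makes sense only if the zero mode is omitted from the priors. With that convention, and $\M$ and the graph connected, our proofs apply unchanged.
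\end{remark}

\section{Posterior Sampling: pCN and Graph pCN}\label{sec:pcn}
Let $(\Hs,\pi_\Hs,G,\mu_\Hs)$ stand for $(L^2(\gamma),\pi,\G,\mu)$ or for any of the $(L^2(\gamma_n),\pi_n,\G_n,\mu_n)$. Fix $\beta\in(0,1]$ and put $\rho=\sqrt{1-\beta^2}$. One step of pCN from $u\in\Hs$ draws $\zeta\sim\pi_\Hs$ and an independent uniform $U\in[0,1]$, proposes $\hat u=\rho u+\beta\zeta$, and moves to
\begin{equation}\label{eq:step}
u'=\begin{cases}\hat u&\text{if }U\le a(u,\hat u),\\ u&\text{otherwise,}\end{cases}
\qquad\text{where}\quad a(u,v)=\min\bigl\{1,e^{\phi(Gu)-\phi(Gv)}\bigr\}.
\end{equation}
As in the proof given in GKSS, the noise of the graph chain comes from the truncated prior. Remark \ref{rem:untruncated} treats the untruncated one.

The transition kernel $P$ is reversible with respect to $\mu_\Hs$, because $(u,\hat u)$ is exchangeable when $u\sim\pi_\Hs$ and $e^{-\phi(Gu)}a(u,v)$ is symmetric in $u$ and $v$.

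\section{Main Results}\label{sec:main}

\subsection{Continuum Limits}
We first record what we need to know about the graph. These facts are known, and they involve neither the posteriors nor the extension $\I_n$.

\begin{proposition}\label{prop:spec}
Assume \eqref{eq:scaling}. The following hold with probability one.
\begin{enumerate}[(a)]
\item For large $n$, $cr^m\le\gamma_n(B_r(x))\le Cr^m$ for all $x\in\M$ and $\veps_n/4\le r\le1$.
\item For large $n$, $c\lambda_i\le\lambda_i^n\le Ci^{2/m}$ for all $i\le k_n$.
\item Every subsequence has a further subsequence along which, for some choice of the eigenbasis $\{\psi_i\}$, we have $\lambda_i^n\to\lambda_i$ and $\|\psi_i^n-\psi_i\|_n\to0$ for every $i$.
\end{enumerate}
\end{proposition}

\begin{theorem}\label{th:limit}
Assume $s>m$ and \eqref{eq:scaling}. With probability one, the push-forwards $\I_{n\sharp}\mu_n$ converge weakly to $\mu$ as probability measures on $L^2(\gamma)$.
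\end{theorem}

\begin{remark}
The theorem in section 4.1 of GKSS has the same conclusion. It assumes $s>2m$ and, when $m=2$, the stronger bound $\veps_n\gg(\log n)^{3/4}n^{-1/2}$. The range $s>m$ is the whole range in which $\pi$ is a measure on $L^2(\gamma)$.
\end{remark}

\subsection{Uniform Spectral Gaps}
The hypothesis on the likelihood is that of GKSS, who check it for the Gaussian and probit models.

\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}
\item For each $R>0$, the difference $\phi(v)-\phi(w)$ is bounded below on the set $\{|w-\rho v|\le R\}$.
\item For some $L$ and all $v,w\in\R^p$, $|\phi(v)-\phi(w)|\le L\max\{|v|,|w|,1\}\,|v-w|$.
\end{enumerate}
\end{assumption}

This assumption implies \eqref{eq:growth}: we have $\phi(v)\ge\phi(\rho v)-C$, and $O(\log(2+|v|))$ iterations lead into the unit ball.

For $\theta,\eta>0$ and $u,v\in\Hs$ define
\[
\bar d(u,v)=\inf_{T,\,\omega}\int_0^Te^{\eta\|\omega(\sigma)\|}\,d\sigma,\qquad
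\tilde d(u,v)=\sqrt{\min\bigl\{1,\bar d(u,v)/\theta\bigr\}\bigl(1+\|u\|^2+\|v\|^2\bigr)},
\]
where $\omega:[0,T]\to\Hs$ ranges over unit speed $C^1$ paths from $u$ to $v$. For probability measures, $\tilde d(\nu_1,\nu_2)$ is the infimum of $\E\tilde d(u,v)$ over couplings $u\sim\nu_1$, $v\sim\nu_2$.

\begin{theorem}[Uniform Wasserstein gap]\label{th:gap}
Assume $s>m$, \eqref{eq:scaling} and Assumption \ref{ass}, and let $\theta,\eta>0$ be arbitrary. With probability one there are $C,\lambda>0$, the same for every choice of $\Hs$, such that
\[
\tilde d(\nu_1P^j,\nu_2P^j)\le Ce^{-\lambda j}\,\tilde d(\nu_1,\nu_2)
\]
for all probability measures $\nu_1,\nu_2$ on $\Hs$ and all $j\ge0$.
\end{theorem}

\begin{corollary}[Uniform $L^2$ gap]\label{cor}
Under the same hypotheses and with the same $\lambda$,
\[
\|Pg-\mu_\Hs(g)\|_{L^2(\mu_\Hs)}\le e^{-\lambda}\|g-\mu_\Hs(g)\|_{L^2(\mu_\Hs)}\qquad\text{for all }g\in L^2(\mu_\Hs).
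\]
\end{corollary}

These statements contain the theorem and the corollary in section 4.2 of GKSS, where $\theta$ and $\eta$ have to be chosen suitably.

\begin{remark}\label{rem:untruncated}
The proofs use the graph only through upper bounds on $\|G\|$ and $\E\|\zeta\|^2$. By \eqref{eq:lower} below, Theorem \ref{th:gap} therefore also holds with $k_n=n$ when $n\veps_n^s$ is bounded. For $\alpha>0$, a uniform $L^2$ gap holds with no condition on $\veps_n$ or $k_n$. To see this, give $L^2(\gamma_n)$ the Hilbert norm
\[
\|u\|_*^2=|\G_nu|^2+\|u\|_n^2/\E\|\zeta\|_n^2 ,
\]
which does not affect the $L^2$ gap. Then $|\G_nu|\le\|u\|_*$ and $\E\|\zeta\|_*^2\le1+p\,\alpha^{-s/2}\|\Ob_n\|^2$, and the last quantity is bounded by \eqref{eq:obs} below.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Bertozzi et~al.(2018)]{BLSZ}
A.~L. Bertozzi, X.~Luo, A.~M. Stuart, and K.~C. Zygalakis.
Uncertainty quantification in graph-based classification of high dimensional data.
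\emph{SIAM/ASA Journal on Uncertainty Quantification}, 6(2):568--595, 2018.

\bibitem[Beskos et~al.(2008)]{BRSV}
A.~Beskos, G.~O. Roberts, A.~M. Stuart, and J.~Voss.
MCMC methods for diffusion bridges.
\emph{Stochastics and Dynamics}, 8(3):319--350, 2008.

\bibitem[Bou-Rabee and Eberle(2021)]{BE}
N.~Bou-Rabee and A.~Eberle.
Two-scale coupling for preconditioned Hamiltonian Monte Carlo in infinite dimensions.
\emph{Stochastics and Partial Differential Equations: Analysis and Computations}, 9, 2021. arXiv:1909.07962.

\bibitem[Burago et~al.(2014)]{BIK}
D.~Burago, S.~Ivanov, and Y.~Kurylev.
A graph discretization of the Laplace--Beltrami operator.
\emph{Journal of Spectral Theory}, 4:675--714, 2014.

\bibitem[Calder and Garc\'ia~Trillos(2022)]{CG}
J.~Calder and N.~Garc\'ia~Trillos.
Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs.
\emph{Applied and Computational Harmonic Analysis}, 60, 2022. arXiv:1910.13476.

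\bibitem[Calder et~al.(2022)]{CGL}
J.~Calder, N.~Garc\'ia~Trillos, and M.~Lewicka.
Lipschitz regularity of graph Laplacians on random data clouds.
\emph{SIAM Journal on Mathematical Analysis}, 54, 2022. arXiv:2007.06679.

\bibitem[Carigi et~al.(2026)]{CGMS}
G.~Carigi, N.~E. Glatt-Holtz, C.~F. Mondaini, and G.~Senn.
On the mixing properties of some preconditioned multiproposal Markov chain Monte Carlo algorithms.
arXiv:2607.04466, 2026.

\bibitem[Caroccia et~al.(2020)]{CCS}
M.~Caroccia, A.~Chambolle, and D.~Slep\v{c}ev.
Mumford--Shah functionals on graphs and their asymptotics.
\emph{Nonlinearity}, 33, 2020.

\bibitem[Eberle and Majka(2019)]{EM}
A.~Eberle and M.~B. Majka.
Quantitative contraction rates for Markov chains on general state spaces.
\emph{Electronic Journal of Probability}, 24, 2019. arXiv:1808.07033.

\bibitem[Garc\'ia~Trillos and Sanz-Alonso(2018)]{GS}
N.~Garc\'ia~Trillos and D.~Sanz-Alonso.
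Continuum limits of posteriors in graph Bayesian inverse problems.
\emph{SIAM Journal on Mathematical Analysis}, 50(4):4020--4040, 2018.

\bibitem[Garc\'ia~Trillos and Slep\v{c}ev(2018)]{GSl}
N.~Garc\'ia~Trillos and D.~Slep\v{c}ev.
A variational approach to the consistency of spectral clustering.
\emph{Applied and Computational Harmonic Analysis}, 45, 2018.

\bibitem[Garc\'ia~Trillos et~al.(2020a)]{GGHS}
N.~Garc\'ia~Trillos, M.~Gerlach, M.~Hein, and D.~Slep\v{c}ev.
Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace--Beltrami operator.
\emph{Foundations of Computational Mathematics}, 20, 2020. arXiv:1801.10108.

\bibitem[Garc\'ia~Trillos et~al.(2020b)]{GKSS}
N.~Garc\'ia~Trillos, Z.~Kaplan, T.~Samakhoana, and D.~Sanz-Alonso.
On the consistency of graph-based Bayesian semi-supervised learning and the scalability of sampling algorithms.
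\emph{Journal of Machine Learning Research}, 21, 2020. arXiv:1710.07702.

\bibitem[Hairer et~al.(2011)]{HMS}
M.~Hairer, J.~C. Mattingly, and M.~Scheutzow.
Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations.
\emph{Probability Theory and Related Fields}, 149:223--259, 2011.

\bibitem[Hairer et~al.(2014)]{HSV}
M.~Hairer, A.~M. Stuart, and S.~J. Vollmer.
Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions.
\emph{Annals of Applied Probability}, 24(6):2455--2490, 2014.

\bibitem[Hosseini and Johndrow(2023)]{HJ}
B.~Hosseini and J.~E. Johndrow.
Spectral gaps and error estimates for infinite-dimensional Metropolis--Hastings with non-Gaussian priors.
\emph{Annals of Applied Probability}, 33, 2023. arXiv:1810.00297.

\bibitem[Kim and Rao(2026)]{KR}
M.~Kim and V.~Rao.
Spectral gap inheritance for Metropolis--Hastings with reversible proposals.
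arXiv:2611.02381, 2026.

\bibitem[Sanz-Alonso and Yang(2022)]{SY}
D.~Sanz-Alonso and R.~Yang.
The SPDE approach to Mat\'ern fields: graph representations.
\emph{Statistical Science}, 37, 2022. arXiv:2004.08000.

\bibitem[Stuart(2010)]{Stuart}
A.~M. Stuart.
Inverse problems: a Bayesian perspective.
\emph{Acta Numerica}, 19:451--559, 2010.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{th:limit}}\label{app:limit}

\textbf{Step 0: The sample.} Condition on $\x_1,\dots,\x_p$ and apply the strong law of large numbers to $f\one_{B_\delta(\x_j)}$, with $f$ in a countable dense subset of $C(\M)$. Since $|[\Ob_nu]_j|\le\gamma_n(B_\delta(\x_j))^{-1/2}\|u\|_n$, we obtain, almost surely,
\begin{equation}\label{eq:obs}
\sup_n\|\Ob_n\|<\infty,\qquad \Ob_nf\to\Ob f\quad\text{for all }f\in C(\M).
\end{equation}
Fix a sample for which \eqref{eq:obs} and Proposition \ref{prop:spec} hold. As $\mu$ does not depend on the eigenbasis, it suffices to prove convergence along a subsequence given by Proposition \ref{prop:spec}(c).

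\medskip\noindent
\textbf{Step 1: Extension of eigenvectors.} Let $z$ be the input nearest to $x\in\M$. For large $n$, Proposition \ref{prop:spec}(a) gives $|x-z|\le\veps$ and $\gamma_n(B_\veps(z))\ge c\veps^m$. Definition \eqref{eq:lap} can be rewritten as
\[
u(z)=\frac1{\gamma_n(B_\veps(z))}\Bigl(\int_{B_\veps(z)}u\,d\gamma_n+\frac{\veps^{m+2}}{2c_\M}\Delta_nu(z)\Bigr).
\]
Hence $|\I_nu(x)|^2\le C\veps^{-m}\int_{B_{2\veps}(x)}u^2\,d\gamma_n+C\veps^4|\I_n\Delta_nu(x)|^2$. Integrating in $x$ gives
\begin{equation}\label{eq:nn}
\|\I_nu\|\le C\|u\|_n+C\veps^2\|\I_n\Delta_nu\|\qquad\text{for all }u\in L^2(\gamma_n).
\end{equation}

Take first $u=\psi_i^n$ with $i\le k_n$. By Proposition \ref{prop:spec}(b), $\veps^2\lambda_i^n\le C(k_n\veps^m)^{2/m}\to0$. The last term of \eqref{eq:nn} is thus absorbed by the left side, and for large $n$
\begin{equation}\label{eq:bdd}
\max_{i\le k_n}\|\I_n\psi_i^n\|\le C .
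\end{equation}
Take next $u=\psi_i^n-\psi_i$ with $i$ fixed. Since $\psi_i$ is Lipschitz, \eqref{eq:lap} gives $|\Delta_n\psi_i|\le C_i/\veps$. Therefore
\[
\|\I_n(\psi_i^n-\psi_i)\|\le C\|\psi_i^n-\psi_i\|_n+C\veps^2\lambda_i^n+C_i\veps\to0 .
\]
Also $\I_n\psi_i\to\psi_i$ uniformly, so $\I_n\psi_i^n\to\psi_i$ in $L^2(\gamma)$. By \eqref{eq:obs}, $\Ob_n\psi_i^n\to\Ob\psi_i$ as well.

\medskip\noindent
\textbf{Step 2: The limit in Bayes' formula.} In the Hilbert space $L^2(\gamma)\times\R^p$ we have $(\I_nX_n,\G_nX_n)=\sum_i\xi_ib_i^n$ and $(X,\G X)=\sum_i\xi_ib_i$, where
\[
b_i^n=(\alpha+\lambda_i^n)^{-s/4}\bigl(\I_n\psi_i^n,\,e^{-t\lambda_i^n}\Ob_n\psi_i^n\bigr),\qquad
b_i=(\alpha+\lambda_i)^{-s/4}\bigl(\psi_i,\,e^{-t\lambda_i}\Ob\psi_i\bigr),
\]
and $b_i^n=0$ for $i>k_n$. Step 1 shows that $b_i^n\to b_i$. By \eqref{eq:obs}, \eqref{eq:bdd} and Proposition \ref{prop:spec}(b), $\|b_i^n\|^2\le C(\alpha+\lambda_i)^{-s/2}$, which is summable by \eqref{eq:trace}. Independence of the $\xi_i$ and dominated convergence give
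\[
\E\bigl\|(\I_nX_n,\G_nX_n)-(X,\G X)\bigr\|^2=\sum_i\|b_i^n-b_i\|^2\to0 .
\]
Let $F$ be bounded and continuous on $L^2(\gamma)$. Then $F(\I_nX_n)e^{-\phi(\G_nX_n)}$ converges in probability to $F(X)e^{-\phi(\G X)}$. Its second moments are bounded by \eqref{eq:growth} and \eqref{eq:gauss}, so the expectations converge. Using this for $F$ and for the constant $1$,
\[
\int F\,d(\I_{n\sharp}\mu_n)=\frac{\E\bigl[F(\I_nX_n)e^{-\phi(\G_nX_n)}\bigr]}{\E\, e^{-\phi(\G_nX_n)}}\longrightarrow\frac{\E\bigl[F(X)e^{-\phi(\G X)}\bigr]}{\E\, e^{-\phi(\G X)}}=\int F\,d\mu .
\]
This proves the theorem. \qed

\section{Proof of Theorem \ref{th:gap}}\label{app:gap}

The heat semigroups are contractions. So by \eqref{eq:obs}, Proposition \ref{prop:spec}(b) and \eqref{eq:trace}, there is almost surely a $K\ge1$ such that
\[
\|G\|\le K,\qquad\E\|\zeta\|^2\le K^2
\]
for every choice of $\Hs$. (The finitely many small $n$ are covered by enlarging $K$.) All constants in Steps 0--3 depend only on $K,\beta,\phi,\eta$ and $\theta$.

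\medskip\noindent
\textbf{Step 0: The coupling.} Apply \eqref{eq:step} to two states $u,v$ with the same $(\zeta,U)$. Put
\[
r=\|u-v\|,\qquad M=\max\{\|u\|,\|v\|\},\qquad Z=\frac{\beta\|\zeta\|}{1-\rho}.
\]
A prime on a function of $(u,v)$ denotes its value at $(u',v')$. By \eqref{eq:gauss}, one constant $b$ bounds $\E Z$, $\E Z^2$ and $\E e^{\eta Z}$.

If $\|\zeta\|\le2K$, then $|G\hat u-\rho Gu|\le2K^2$. The first part of Assumption \ref{ass} then gives $a(u,\hat u)\ge q$ for a constant $q\in(0,1]$, whatever $u$ is. Both chains therefore accept on the event $\{\|\zeta\|\le2K,\ U\le q\}$, which has probability at least $3q/4$. Let $S=\rho$ on this event and $S=1$ elsewhere, so that
\[
\E S\le1-\kappa,\qquad\kappa:=3q(1-\rho)/4 .
\]
Both proposals have norm at most $\rho M+(1-\rho)Z$, and a rejection forces $S=1$. By convexity,
\begin{equation}\label{eq:drift}
(M')^2\le SM^2+Z^2,\qquad e^{\eta M'}\le e^{\eta M}+e^{\eta Z}.
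\end{equation}
Let $D$ be the event that exactly one chain accepts. Then
\begin{equation}\label{eq:D}
r'\le Sr\ \text{ off }D,\qquad S=1\ \text{ on }D,\qquad\Prob(D)\le2LK^2(1+b+M)\,r .
\end{equation}
For the last bound, note that $\Prob(D)=\E|a(u,\hat u)-a(v,\hat v)|$. Since $x\mapsto\min\{1,e^x\}$ is $1$-Lipschitz, the second part of Assumption \ref{ass} bounds the integrand by
\[
|\phi(Gu)-\phi(Gv)|+|\phi(G\hat u)-\phi(G\hat v)|\le2LK^2(1+M+Z)\,r .
\]

\medskip\noindent
\textbf{Step 1: A distance that decreases from every pair of states.} Define
\[
\ell=Ar\bigl(B+e^{\eta M}\bigr),\qquad f=1-e^{-\ell}.
\]
Here $B=2b/\kappa$, and the constant $A$ is so large that \eqref{eq:D} gives $\Prob(D)\le\kappa\ell/4$ for all $u,v$. Put $R=S+e^{\eta Z}/B$, so that $\E R\le1-\kappa/2$. By \eqref{eq:drift} and \eqref{eq:D}, off $D$ we have
\[
\ell'\le ASr\bigl(B+e^{\eta M}+e^{\eta Z}\bigr)\le R\ell ,
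\]
while on $D$ we have $R\ge1$. In both cases
\begin{equation}\label{eq:key}
e^{-\ell'}\ge e^{-R\ell}-e^{-\ell}\one_D ,
\end{equation}
the right side being nonpositive on $D$. Taking expectations and using Jensen's inequality,
\[
\E e^{-\ell'}\ge e^{-\ell}\bigl(e^{\kappa\ell/2}-\kappa\ell/4\bigr)\ge e^{-\ell}\bigl(1+\kappa\ell/4\bigr).
\]
Since $\ell\ge f$, this yields
\begin{equation}\label{eq:f}
\E f'\le\Bigl(1-\frac\kappa4e^{-\ell}\Bigr)f .
\end{equation}

\medskip\noindent
\textbf{Step 2: A uniform rate.} On the set $\{M^2\le B\}$ the function $\ell$ is bounded, because $r\le2M$. So there is a constant $\tau\in(0,\kappa/4]$ such that $\E f'\le(1-\tau)f$ on this set. Let $W=b/\tau+M^2$. By \eqref{eq:drift},
\[
\E W'\le W+b-\kappa M^2 .
\]
If $M^2\le B$, we use $\E W'\le(1+\tau)W$. If $M^2>B$, we use $\E f'\le f$, from \eqref{eq:f}, together with
\[
\frac{\kappa M^2-b}{W}\ge\frac{\kappa B-b}{b/\tau+B}=\frac1{1/\tau+2/\kappa}\ge\frac{2\tau}3\ge\tau^2 .
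\]
In both cases $\E f'\cdot\E W'\le(1-\tau^2)fW$. With $\lambda=\tau^2/2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contract}
\E\sqrt{f'W'}\le e^{-\lambda}\sqrt{fW}\qquad\text{for all }u,v\in\Hs .
\end{equation}

\medskip\noindent
\textbf{Step 3: Comparison with $\tilde d$.} The straight segment shows that $\bar d\le re^{\eta M}$. Conversely, any admissible path has length at least $r$, and it has norm at least $M-1$ within time $1$ of the endpoint of norm $M$. Thus
\[
\bar d\ge\min\{1,r\}\,e^{\eta(M-1)}\ge e^{-\eta}\min\{1,re^{\eta M}\}.
\]
It follows that $\min\{1,\bar d/\theta\}$ is comparable to $\min\{1,re^{\eta M}\}$. So is $f$, since $\frac12\min\{1,\ell\}\le f\le\min\{1,\ell\}$. Finally, $W$ is comparable to $1+\|u\|^2+\|v\|^2$. Hence $c\,\tilde d\le\sqrt{fW}\le C\tilde d$.

Start the coupled chains $(u_j,v_j)$ from any coupling of $\nu_1$ and $\nu_2$. Iterating \eqref{eq:contract} gives $\E\tilde d(u_j,v_j)\le Ce^{-\lambda j}\,\E\tilde d(u_0,v_0)$. The theorem follows by taking the infimum over initial couplings. \qed

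\begin{proof}[Proof of Corollary \ref{cor}]
We use the argument that \citet{HSV} attribute to F.-Y. Wang. Write $\|\cdot\|_2$ for the norm of $L^2(\mu_\Hs)$. Bounded Lipschitz functions are dense in this space, so we may take $g$ to be one, with $\mu_\Hs(g)=0$ and $\|g\|_2=1$. By Step 3, $|g(u)-g(v)|\le C_g\,\tilde d(u,v)$. Theorem \ref{th:gap} with $\nu_1=\delta_u$ and $\nu_2=\mu_\Hs$ gives $|P^jg(u)|\le C_g\,e^{-\lambda j}(1+\|u\|)$, and so $\|P^jg\|_2\le C_g\,e^{-\lambda j}$. Here $C_g$ may depend on $g$ and $\Hs$, but not on $j$. By reversibility, $\|P^jg\|_2^2=\mu_\Hs(g\,P^{2j}g)\le\|P^{2j}g\|_2$. Therefore
\[
\|Pg\|_2\le\|P^{2^k}g\|_2^{1/2^k}\le C_g^{1/2^k}e^{-\lambda},
\]
and we let $k\to\infty$.
\end{proof}

\section{Proof of Proposition \ref{prop:spec}}\label{app:spec}

We use three local facts about $\M$, all uniform in the base point. First, $cr^m\le\gamma(B_r(x))\le Cr^m$ for $r\le2$. Second, $d_\M(x,z)/|x-z|\to1$ as $|x-z|\to0$. Third, the volume element in normal coordinates is $(1+O(|v|^2))\,dv$. The graph energy is
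\[
\En(u)=\langle\Delta_nu,u\rangle_n=\frac{c_\M}{\veps^{m+2}}\iint_{|x-z|\le\veps}\bigl(u(x)-u(z)\bigr)^2\,d\gamma_n(x)\,d\gamma_n(z).
\]

\medskip\noindent
\textbf{Step 0: Proof of (a).} Choose $h=h_n$ with $(\log n/n)^{1/m}\ll h\ll\veps$. The geodesic Voronoi cells of a maximal $h/2$-separated set partition $\M$ into $O(h^{-m})$ sets $Q$ of geodesic diameter at most $h$ and measure at least $ch^m$. For $0<\tau<1$, Chernoff's bound gives
\[
\Prob\bigl(|\gamma_n(Q)/\gamma(Q)-1|>\tau\bigr)\le2e^{-c\tau^2nh^m}.
\]
Let $w=w_n$ equal $\gamma_n(Q)/\gamma(Q)$ on $Q$. By a union bound and the Borel--Cantelli lemma, $w\to1$ uniformly, almost surely. From now on the argument is deterministic, and $n$ is so large that $\frac12\le w\le2$ and $h\le\veps/8$.

Cut each $Q$ into $n\gamma_n(Q)$ pieces of equal measure, and assign one piece to each input in $Q$. This defines a map $T:\M\to\M_n$. Writing $\bar u=u\circ T$, we have
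\begin{equation}\label{eq:T}
d_\M(x,Tx)\le h,\qquad\int u\,d\gamma_n=\int\bar u\,w\,d\gamma .
\end{equation}
In particular $\frac12\gamma(B_{r-h}(x))\le\gamma_n(B_r(x))\le2\gamma(B_{r+h}(x))$, which gives (a).

\medskip\noindent
\textbf{Step 1: Proof of (b).} Let $i\le k_n$ and $r=c_0i^{-1/m}$. If $c_0\le1/2$ is a small enough constant, a volume count shows that $\M$ contains $i$ points $z$ at mutual distances at least $3r$. For large $n$ we have $r>\veps$, by \eqref{eq:scaling}. The $i$ functions $g=(r-|\cdot-z|)_+$ then have disjoint supports, with no edge between two supports. By (a), $\|g\|_n^2\ge cr^{m+2}$ and $\En(g)\le C\gamma_n(B_{2r}(z))\le Cr^m$. The min-max principle gives $\lambda_i^n\le Cr^{-2}$, which is the upper bound.

For the lower bound, put $\chi(x,z)=(1-2|x-z|/\veps)_+$ and
\[
J(x,z)=\frac{\chi(x,z)}{\int\chi(x,\cdot)\,d\gamma_n},\qquad\Lambda u(x)=\int J(x,z)u(z)\,d\gamma_n(z).
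\]
By (a), $J$ is Lipschitz in $x$, and $J+\veps|\nabla_xJ|\le C\veps^{-m}\one_{\{|x-z|\le\veps/2\}}$ for almost every $x$. Since $\int J\,d\gamma_n=1$ and $\int\nabla_xJ\,d\gamma_n=0$, we may subtract the number $u(Tx)$ from $u(z)$ in the integrals for $\Lambda u(x)$ and $\nabla\Lambda u(x)$. As $B_{\veps/2}(x)\subset B_\veps(Tx)$, the Cauchy--Schwarz inequality gives
\[
|\Lambda u(x)-\bar u(x)|^2+\veps^2|\nabla\Lambda u(x)|^2\le C\veps^{-m}\int_{B_\veps(Tx)}\bigl(u(z)-u(Tx)\bigr)^2\,d\gamma_n(z).
\]
Integrating with the help of \eqref{eq:T},
\begin{equation}\label{eq:smooth}
\|\Lambda u-\bar u\|^2\le C\veps^2\En(u),\qquad\|\nabla\Lambda u\|^2\le C\En(u).
\end{equation}
Let $i\le n$ with $\lambda_i>0$. Choose a unit vector $u$ in the span of $\psi_1^n,\dots,\psi_i^n$ such that $\Lambda u$ is orthogonal to $\psi_1,\dots,\psi_{i-1}$. Then $\|\Lambda u\|^2\le\|\nabla\Lambda u\|^2/\lambda_i$ and $\En(u)\le\lambda_i^n$, so
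\begin{equation}\label{eq:lower}
1\le2\|\bar u\|^2\le C\bigl(\lambda_i^{-1}+\veps^2\bigr)\lambda_i^n .
\end{equation}
By Weyl's law $\veps^2\lambda_{k_n}\to0$, and the lower bound in (b) follows.

\medskip\noindent
\textbf{Step 2: Weak consistency.} We claim that for each fixed smooth $f$, uniformly in $u\in L^2(\gamma_n)$,
\begin{equation}\label{eq:weak}
\bigl|\langle\Delta_nu,f\rangle_n-\langle\bar u,-\Delta_\M f\rangle\bigr|\le o(1)\bigl(\En(u)^{1/2}+\|u\|_n\bigr).
\end{equation}
In $\M\times\M$ consider $N=\{|Tx-Tz|\le\veps\}$ and its subset $N_0=\{d_\M(x,z)\le\veps-2h\}$. Put
\[
F=\one_N\,\bigl(\bar f(x)-\bar f(z)\bigr)w(x)w(z),\qquad F_0=\one_{N_0}\,\bigl(f(x)-f(z)\bigr).
\]
By \eqref{eq:T},
\[
\langle\Delta_nu,f\rangle_n=\frac{c_\M}{\veps^{m+2}}\iint\bigl(\bar u(x)-\bar u(z)\bigr)F(x,z)\,d\gamma(x)\,d\gamma(z).
\]
The set $N_0$ has measure $O(\veps^m)$, and on it $F-F_0=o(\veps)$. On $N$ we have $d_\M\le(1+o(1))\veps$. So $N\setminus N_0$ has measure $o(\veps^m)$, and on it $F-F_0=O(\veps)$. Thus $\iint(F-F_0)^2=o(\veps^{m+2})$. By the Cauchy--Schwarz inequality on $N$, replacing $F$ by $F_0$ in the last display costs $o(1)\En(u)^{1/2}$. Since $F_0$ is antisymmetric, the resulting expression is $\langle\bar u,f_n\rangle$, where
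\[
f_n(x)=\frac{2c_\M}{\veps^{m+2}}\int_{d_\M(x,z)\le\veps-2h}\bigl(f(x)-f(z)\bigr)\,d\gamma(z).
\]
Expand $f$ to second order in normal coordinates at $x$. We have $\int_{|v|\le r}v\,dv=0$ and $\int_{|v|\le r}v_jv_k\,dv=\delta_{jk}\alpha_mr^{m+2}/(m+2)$. Hence $f_n=-(1-2h/\veps)^{m+2}\Delta_\M f+O(\veps)$ uniformly, which proves \eqref{eq:weak}.

\medskip\noindent
\textbf{Step 3: Proof of (c).} For fixed $i$, the sequence $\lambda_i^n$ is bounded by (b), and $\Lambda\psi_i^n$ is bounded in $H^1(\M)$ by \eqref{eq:smooth}. Rellich's theorem, \eqref{eq:smooth} and a diagonal argument give a subsequence along which, for every $i$,
\[
\lambda_i^n\to\lambda_i^*,\qquad\psi_i^n\circ T\to\varphi_i\ \text{ in }L^2(\gamma).
\]
The $\varphi_i$ are orthonormal by \eqref{eq:T}. By \eqref{eq:weak}, $\lambda_i^*\langle\varphi_i,f\rangle=\langle\varphi_i,-\Delta_\M f\rangle$ for all smooth $f$. So $\varphi_i$ is an eigenfunction with eigenvalue $\lambda_i^*$, and in particular it is smooth.

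It remains to see that no eigenfunction has been missed. For smooth $f$, (a) gives $\En(f)\le C_f$. If $\lambda_l>0$ and $n$ is large, (b) gives
\[
\|f\|_n^2-\sum_{i<l}\langle f,\psi_i^n\rangle_n^2\le\frac{\En(f)}{\lambda_l^n}\le\frac{C_f}{c\lambda_l}.
\]
Letting $n\to\infty$ and then $l\to\infty$ shows that $\|f\|^2=\sum_i\langle f,\varphi_i\rangle^2$. Thus $\{\varphi_i\}$ is a complete eigenbasis. Its eigenvalues are in nondecreasing order, so $\lambda_i^*=\lambda_i$. Finally, $\|\psi_i^n-\varphi_i\|_n^2\le2\|\psi_i^n\circ T-\varphi_i\circ T\|^2\to0$, and (c) holds with $\psi_i=\varphi_i$. \qed

\end{document}
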